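# A Short Proof of Strong Convergence for Countable Families of Weak Relatively Nonexpansive Mappings and Systems of Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu proved that a hybrid generalized $f$-projection scheme converges strongly to a common fixed point of two countable families of weak relatively nonexpansive mappings that also solves a finite system of monotone generalized mixed equilibrium problems. We give a short, self-contained proof. One inequality, obtained from the three-point identity, replaces all convexity estimates in the dual space, and one existence lemma supplies both the resolvents and the projections. We assume that the space is smooth and uniformly convex, that a common solution exists, and that the resolvent parameters and the weights of the two families are eventually bounded away from zero. Uniform smoothness and a lower bound on the weight of the current iterate are no longer needed.

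## 1. Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$. The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad x,y\in E,\tag{1.1}$$

and write $F(T)$ for the set of fixed points of a mapping $T$.

**Definition 1.1** (see [1, 2]). Mappings $T_n:C\to C$, $n\ge0$, form a *countable family of weak relatively nonexpansive mappings* if

- (R1) $\bigcap_nF(T_n)\ne\emptyset$;
- (R2) $\phi(q,T_nx)\le\phi(q,x)$ whenever $x\in C$, $q\in F(T_n)$ and $n\ge0$;
- (R3) $p\in\bigcap_nF(T_n)$ whenever $x_n\in C$, $x_n\to p$ and $\|x_n-T_nx_n\|\to0$.

The standard conditions on a bifunction $F:C\times C\to\mathbb R$ are the following [3], for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

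Given such an $F$, a continuous monotone $A:C\to E^*$ and a convex lower semicontinuous $\psi:C\to\mathbb R$, set

$$Q(z,y)=F(z,y)+\langle y-z,Az\rangle+\psi(y)-\psi(z).\tag{1.2}$$

Each of the terms $F(z,y)$, $\langle y-z,Az\rangle$ and $\psi(y)-\psi(z)$ satisfies (A1)–(A4), and hence so does $Q$. The solution set of the *generalized mixed equilibrium problem* is

$$\operatorname{GMEP}(F,A,\psi)=\{z\in C:Q(z,y)\ge0\ \text{ for all }y\in C\}.$$

For $r>0$ and $x\in E$, the *resolvent* $T_r^Qx$ is the point $z\in C$ such that

$$Q(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0,\qquad\forall y\in C.\tag{1.3}$$

Finally, fix $\rho>0$ and a convex lower semicontinuous $f:C\to\mathbb R$, and put

$$G(w,Jx)=\phi(w,x)+2\rho f(w).$$

The *generalized $f$-projection* $\Pi_D^fx$ of Wu and Huang [4] is the minimizer of $G(\cdot,Jx)$ on $D\subset C$. The existence and uniqueness of all resolvents and projections that we use are proved below.

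In [5], Matsushita and Takahashi approximated fixed points of a relatively nonexpansive mapping by a hybrid method. The shrinking projection method of Takahashi, Takeuchi and Kubota [6] was adapted to equilibrium problems in Banach spaces by Takahashi and Zembayashi [7], and to $f$-projections by Li, Huang and O'Regan [8]. Su, Xu and Zhang [2] treated two countable families. Shehu [1] combined these developments in the following scheme, where $x_0\in C$, $C_0=C$, and $Q_k$ is formed from $(F_k,A_k,\psi_k)$ by (1.2):

$$\begin{aligned}
z_n&=J^{-1}\big(\beta_n^{(1)}Jx_n+\beta_n^{(2)}JT_nx_n+\beta_n^{(3)}JS_nx_n\big),\\
y_n&=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)Jz_n\big),\\
u_n&=T^{Q_m}_{r_{m,n}}\cdots T^{Q_1}_{r_{1,n}}y_n,\\
C_{n+1}&=\{w\in C_n:G(w,Ju_n)\le G(w,Jx_n)\},\\
x_{n+1}&=\Pi^f_{C_{n+1}}x_0,\qquad n\ge0.
\end{aligned}\tag{1.4}$$

Throughout, $\alpha_n,\beta_n^{(j)}\in[0,1]$, $\beta_n^{(1)}+\beta_n^{(2)}+\beta_n^{(3)}=1$ and $r_{k,n}>0$. We allow $m=0$, in which case $u_n=y_n$.

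**Theorem 1.2** (Shehu [1, Theorem 3.1]). *Assume that $E$ is uniformly convex and uniformly smooth and that $f:E\to\mathbb R$ is convex and lower semicontinuous. Let $(F_k,A_k,\psi_k)$, $1\le k\le m$, be as in (1.2), let $\{T_n\}$ and $\{S_n\}$ be as in Definition 1.1, and assume that*

$$\Omega:=\bigcap_{k=1}^m\operatorname{GMEP}(F_k,A_k,\psi_k)\cap\bigcap_{n=0}^\infty F(T_n)\cap\bigcap_{n=0}^\infty F(S_n)\tag{1.5}$$

*is nonempty. If $\liminf_n\beta_n^{(1)}\beta_n^{(j)}>0$ for $j=2,3$, $\alpha_n\le\alpha<1$, and $\liminf_nr_{k,n}>0$ for each $k$, then the sequence (1.4) converges strongly to $\Pi_\Omega^fx_0$.*

Two earlier approaches streamline arguments of this kind. Kimura and Takahashi [9] obtain the limit of a shrinking projection scheme from Mosco convergence of the sets $C_n$, and thereby weaken the assumptions on the space and the coefficients. We borrow their idea of finding the limit first and comparing the other sequences with it. Aoyama, Kohsaka and Takahashi [10, 11] develop a general theory of strongly relatively nonexpansive sequences. In that theory, as in [1], averages of the type $y_n$ are controlled by uniform convexity of $E^*$; see the proof of [12, Theorem 5.5]. The recent Bregman version of Uba [13, Lemma 4.4] likewise uses a modulus of convexity in the dual space.

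Our purpose is to prove Theorem 1.2, under weaker hypotheses, without any of this machinery. The main point is that the average $y_n$ satisfies an exact identity whose remainder terms have the same form as those produced by the resolvents. The identity is known as the bias–variance decomposition of a Bregman distance (see, e.g., [14]). With it, a single inequality controls the entire scheme. The individual tools are classical, and our contribution is the shorter argument built from them.

## 2. Preliminaries

From now on $E$ is smooth and uniformly convex. We use only the following textbook properties of such a space (see, e.g., [15]).

1. $E$ is reflexive. Hence a family of bounded closed convex sets with the finite intersection property has a common point.
2. $J$ is a bijection of $E$ onto $E^*$ and is norm-to-weak\* continuous.
3. If $\|b_n\|\to\|p\|$ and $\|p+b_n\|\to2\|p\|$, then $b_n\to p$.

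By (1.1) and property 2, $\phi$ is continuous in each variable and convex in the first, and $\phi(x,y)\ge(\|x\|-\|y\|)^2$. Expanding (1.1) gives the *three-point identity*

$$\phi(y,x)=\phi(y,z)+\phi(z,x)+2\langle y-z,Jz-Jx\rangle.\tag{2.1}$$

The first three lemmas are standard. Lemma 2.1 is a special case of a result of Kamimura and Takahashi [16], and Lemma 2.3 is Minty's device [17] (see also [3]). We include their proofs.

**Lemma 2.1.** *If $a_n\to p$ and $\phi(a_n,b_n)\to0$, then $b_n\to p$. In particular, $\phi(a,b)=0$ implies $a=b$.*

*Proof.* We have $\|b_n\|\to\|p\|$, so we may assume $p\ne0$. By (1.1), $\langle a_n,Jb_n\rangle\to\|p\|^2$, and therefore $\langle p+b_n,Jb_n\rangle\to2\|p\|^2$. Since

$$\langle p+b_n,Jb_n\rangle/\|b_n\|\le\|p+b_n\|\le\|p\|+\|b_n\|,$$

we get $\|p+b_n\|\to2\|p\|$, and property 3 applies. $\square$

**Lemma 2.2.** *Let $g:C\to\mathbb R$ be convex and lower semicontinuous, $x\in E$ and $c\in\mathbb R$. Then $\{z\in C:g(z)+\phi(z,x)\le c\}$ is bounded, closed and convex.*

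*Proof.* Only boundedness needs an argument. Fix $a\in C$ and $\delta>0$ such that $g\ge g(a)-1$ on the points of $C$ within distance $\delta$ of $a$. By convexity, $g(z)\ge g(a)-1-\|z-a\|/\delta$ for all $z\in C$, whereas $\phi(z,x)$ grows quadratically in $\|z\|$. $\square$

**Lemma 2.3.** *Let $B$ satisfy (A1), (A3) and (A4), and let $z\in C$. If $B(y,z)\le0$ for all $y\in C$, then $B(z,y)\ge0$ for all $y\in C$.*

*Proof.* For $w_t=ty+(1-t)z$ and $0<t<1$,

$$0=B(w_t,w_t)\le tB(w_t,y)+(1-t)B(w_t,z)\le tB(w_t,y).$$

Divide by $t$ and apply (A3). $\square$

The next lemma is known [3, 7]. We prove it so that even the definition of the scheme rests on no quoted existence theorem. The proof reduces it to a symmetric matrix game, in the spirit of Simons [18], and solves the game with the function used by Brown and von Neumann [19].

**Lemma 2.4.** *Let $Q$ satisfy (A1)–(A4), and let $r>0$ and $x\in E$. Exactly one $z\in C$ satisfies (1.3), and (1.3) is equivalent to*

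$$\phi(y,z)+\phi(z,x)\le\phi(y,x)+2rQ(z,y),\qquad\forall y\in C.\tag{2.2}$$

*Proof.* Put

$$\begin{aligned}
H(z,y)&=2rQ(z,y)+\phi(y,x)-\phi(z,x),\\
B(z,y)&=H(z,y)-\phi(y,z)=2rQ(z,y)+2\langle y-z,Jz-Jx\rangle,
\end{aligned}$$

where the last equality is (2.1). Both (1.3) and (2.2) say that $B(z,\cdot)\ge0$. The bifunction $H$ satisfies (A2) and (A4), and $B$ satisfies (A1), (A3) and (A4). If $z$ and $z'$ are solutions, then

$$\phi(z',z)+\phi(z,z')\le H(z,z')+H(z',z)\le0,$$

so $z=z'$.

For existence, note that $B\le H$. By Lemma 2.3 it suffices to find a point common to the sets

$$K_y=\{z\in C:H(y,z)\le0\},\qquad y\in C.$$

They are bounded, closed and convex by Lemma 2.2, so we need only consider finitely many points $y_1,\dots,y_N$.

Let $M$ be the matrix $(H(y_i,y_j))$. Choose a probability vector $\lambda$ minimizing the continuously differentiable function $|(M\lambda)^+|^2$, where $|\cdot|$ is the Euclidean norm and $^+$ is the coordinatewise positive part. Put $v=(M\lambda)^+$. Differentiating along segments gives

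$$v^{\mathsf T}M\mu\ge v^{\mathsf T}M\lambda=|v|^2$$

for every probability vector $\mu$. If $v\ne0$, taking $\mu$ proportional to $v$ yields $v^{\mathsf T}Mv>0$, which contradicts (A2) for $H$. Thus $M\lambda\le0$. By convexity, $z=\sum_j\lambda_jy_j$ satisfies $H(y_i,z)\le(M\lambda)_i\le0$ for every $i$. $\square$

The $f$-projection is itself a resolvent. Indeed, let $D\subset C$ be nonempty, closed and convex, and apply Lemma 2.4 on $D$ with $Q(z,y)=f(y)-f(z)$ and $r=\rho$. We obtain $z\in D$ such that

$$\phi(y,z)+G(z,Jx)\le G(y,Jx),\qquad\forall y\in D.\tag{2.3}$$

By Lemma 2.1, $z$ is the only minimizer of $G(\cdot,Jx)$ on $D$; that is, $z=\Pi_D^fx$.

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a smooth and uniformly convex real Banach space $E$. For $1\le k\le m$, let $F_k$ satisfy (A1)–(A4), let $A_k:C\to E^*$ be continuous and monotone, and let $\psi_k:C\to\mathbb R$ be convex and lower semicontinuous. Let $\{T_n\}$ and $\{S_n\}$ be countable families of weak relatively nonexpansive mappings of $C$ into itself, and assume that the set $\Omega$ in (1.5) is nonempty. Let $f:C\to\mathbb R$ be convex and lower semicontinuous. Suppose that*

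- *(i) $\liminf_n(1-\alpha_n)\beta_n^{(j)}>0$ for $j=2,3$;*
- *(ii) $\liminf_nr_{k,n}>0$ for $1\le k\le m$.*

*Then the scheme (1.4) and the point $\Pi_\Omega^fx_0$ are well defined, and $x_n\to\Pi_\Omega^fx_0$ strongly.*

*Proof.* Put $b_n=(1-\alpha_n)\beta_n^{(2)}$, $c_n=(1-\alpha_n)\beta_n^{(3)}$ and $a_n=1-b_n-c_n\ge0$, so that

$$Jy_n=a_nJx_n+b_nJT_nx_n+c_nJS_nx_n.$$

Write $u_n^0=y_n$ and $u_n^k=T^{Q_k}_{r_{k,n}}u_n^{k-1}$, so that $u_n^m=u_n$. The terms containing $f$ cancel in the definition of $C_{n+1}$, leaving

$$C_{n+1}=\{w\in C_n:\phi(w,u_n)\le\phi(w,x_n)\}.$$

*Step 1: the basic inequality.* Suppose that $x_n\in C$ has been defined, and let $q\in\Omega$. By (2.1),

$$\phi(q,y_n)+\phi(y_n,w)=\phi(q,w)-2\langle q-y_n,Jy_n-Jw\rangle.$$

Average this over $w=x_n,T_nx_n,S_nx_n$ with weights $a_n,b_n,c_n$. The last term averages to zero. Using (R2) and discarding $a_n\phi(y_n,x_n)\ge0$, we obtain

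$$\phi(q,y_n)+b_n\phi(y_n,T_nx_n)+c_n\phi(y_n,S_nx_n)\le\phi(q,x_n).\tag{3.1}$$

Next, (2.2) and (A2) give

$$\phi(u_n^k,u_n^{k-1})+2r_{k,n}Q_k(y,u_n^k)\le\phi(y,u_n^{k-1})-\phi(y,u_n^k),\qquad\forall y\in C.\tag{3.2}$$

Take $y=q$, for which $Q_k(q,u_n^k)\ge0$. Summing over $k$ and adding (3.1), we get

$$\boxed{\;\sum_{k=1}^m\phi(u_n^k,u_n^{k-1})+b_n\phi(y_n,T_nx_n)+c_n\phi(y_n,S_nx_n)\le\phi(q,x_n)-\phi(q,u_n).\;}\tag{3.3}$$

In particular, $\phi(q,u_n)\le\phi(q,x_n)$. The function $w\mapsto\phi(w,x_n)-\phi(w,u_n)$ is continuous and affine. By induction, therefore, every $C_n$ is closed, convex and contains $\Omega$, and the scheme is well defined.

*Step 2: the limit.* Put $h=G(\cdot,Jx_0)$. By (2.3),

$$\phi(w,x_n)+h(x_n)\le h(w),\qquad w\in C_n,\ n\ge1.\tag{3.4}$$

Taking $w=x_{n+1}$ and $w=q$ shows that $\{h(x_n)\}_{n\ge1}$ is nondecreasing with a finite limit $L$. The sets $\{w\in C_n:h(w)\le L\}$, $n\ge1$, are nonempty and decreasing. They are bounded, closed and convex by Lemma 2.2, so they have a common point $p$. Since $p\in C_{n+1}$, (3.4) gives

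$$\phi(p,u_n)\le\phi(p,x_n)\le L-h(x_n)\longrightarrow0.$$

By Lemma 2.1, $x_n\to p$ and $u_n\to p$. Letting $n\to\infty$ in (3.4) and using $h(p)\le L$, we also obtain

$$\phi(w,p)+h(p)\le h(w),\qquad\forall w\in\Omega.\tag{3.5}$$

*Step 3: $p\in\Omega$.* Since $\phi(q,\cdot)$ is continuous, the right side of (3.3) tends to zero. Hence so does every term on the left. Starting from $u_n^m\to p$ and applying Lemma 2.1 repeatedly, we find

$$u_n^{m-1}\to p,\quad\dots,\quad u_n^0=y_n\to p,$$

and then, by (i), $T_nx_n\to p$ and $S_nx_n\to p$. By (R3), $p$ is a common fixed point of both families.

For each $y\in C$, the right side of (3.2) now tends to zero as well. By (A4) and (ii),

$$Q_k(y,p)\le\liminf_{n\to\infty}Q_k(y,u_n^k)\le0.$$

Lemma 2.3 gives $p\in\operatorname{GMEP}(F_k,A_k,\psi_k)$ for each $k$. Thus $p\in\Omega$, and (3.5) shows that $p$ is the only minimizer of $h$ on $\Omega$. $\square$

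**Corollary 3.2.** *Theorem 1.2 holds.*

*Proof.* A uniformly smooth space is smooth, and $(1-\alpha_n)\beta_n^{(j)}\ge(1-\alpha)\beta_n^{(1)}\beta_n^{(j)}$ for $j=2,3$. Apply Theorem 3.1 to the restriction of $f$ to $C$. $\square$

Since $\beta_n^{(1)}=0$ is allowed, the theorem of Li, Huang and O'Regan [8] is also a direct special case.

**Corollary 3.3.** *Let $E$, $C$ and $f$ be as in Theorem 3.1. Let $T:C\to C$ be such that the constant family $T_n=T$ satisfies (R1)–(R3), and let $\limsup_n\alpha_n<1$. Starting from $x_0\in C$ and $C_0=C$, define*

$$\begin{aligned}
y_n&=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTx_n\big),\\
C_{n+1}&=\{w\in C_n:G(w,Jy_n)\le G(w,Jx_n)\},\\
x_{n+1}&=\Pi^f_{C_{n+1}}x_0.
\end{aligned}$$

*Then $x_n\to\Pi^f_{F(T)}x_0$ strongly.*

*Proof.* Take $m=0$, $T_n=S_n=T$, $\beta_n^{(1)}=0$ and $\beta_n^{(2)}=\beta_n^{(3)}=1/2$ in Theorem 3.1. $\square$

**Remark 3.4.** The proof in [1] invokes eight quoted lemmas. Those of their conclusions that are needed here are proved in Section 2, and the following steps disappear altogether.

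- (a) The convexity inequality in $E^*$ and the uniform continuity of $J$ and $J^{-1}$ are not used. The separate estimates for the two families and for the intermediate resolvents are all contained in (3.3).
- (b) No Cauchy argument, subsequence or Mosco convergence theorem is used. One line of Step 2 gives the convergence of both $\{x_n\}$ and $\{u_n\}$.
- (c) The fixed point sets and equilibrium sets are never shown to be closed or convex, because (3.5) yields the existence and uniqueness of $\Pi_\Omega^fx_0$ directly.
- (d) The $f$-projection needs no theory of its own, since (2.3) is an instance of (2.2).

**Remark 3.5.** The geometry of $E$ enters only through properties 1–3 of Section 2. Theorem 3.1 therefore holds, with the same proof, in every reflexive, smooth and locally uniformly convex real Banach space.

## 4. Applications

Let $E$ be smooth and uniformly convex, and let $M:E\to2^{E^*}$ be maximal monotone. By Rockafellar's theorem [20], for every $\lambda>0$ and $x\in E$ there is exactly one $z\in E$ with $Jx\in Jz+\lambda Mz$. We write $z=J_\lambda^Mx$; then $F(J_\lambda^M)=M^{-1}0$. The following result is a counterpart of [1, Theorem 4.4] for the scheme (1.4), without uniform smoothness.

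**Theorem 4.1.** *Let $E$, $f$, $(F_k,A_k,\psi_k)$ and the parameters be as in Theorem 3.1, with $C=E$. Let $M_1$ and $M_2$ be maximal monotone operators such that*

$$\Omega=\bigcap_{k=1}^m\operatorname{GMEP}(F_k,A_k,\psi_k)\cap M_1^{-1}0\cap M_2^{-1}0\ne\emptyset,$$

*and let $\lambda_n>0$ satisfy $\liminf_n\lambda_n>0$. Then the sequence (1.4), with $T_n=J_{\lambda_n}^{M_1}$ and $S_n=J_{\lambda_n}^{M_2}$, converges strongly to $\Pi_\Omega^fx_0$.*

*Proof.* Condition (R1) holds by assumption, so it suffices to check (R2) and (R3) for $M=M_1,M_2$. Let $z=J_\lambda^Mx$ and $w^*\in Mw$. By (2.1) and monotonicity,

$$\phi(w,z)-\phi(w,x)\le2\langle w-z,Jx-Jz\rangle\le2\lambda\langle w-z,w^*\rangle.\tag{4.1}$$

Taking $w^*=0$ gives (R2). Now suppose that $v_n\to p$ and $J_{\lambda_n}^Mv_n\to p$. Put $x=v_n$ and $\lambda=\lambda_n$ in (4.1), divide by $2\lambda_n$ and let $n\to\infty$. We obtain $\langle w-p,w^*\rangle\ge0$ whenever $w^*\in Mw$. By maximality $0\in Mp$, which is (R3). $\square$
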